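# ON CHOSEN LONG TASKS, SELF-DISTILLING ONE CLAUSE CAN APPROXIMATE ANY WEIGHT UPDATE IN GENERIC TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-distillation trains a language model to imitate itself with a clause added to its context. Contexts cannot induce every policy, so one might expect the clause to limit what such training can teach. We show that it sets no limit when the trainer chooses the tasks and their length is unrestricted. We consider causal softmax transformers with at least two blocks, RMS normalization, SwiGLU layers, untied embeddings, and rational-angle rotary or no positional encoding, under explicit size conditions and in exact arithmetic. Fix any clause containing two distinct tokens. For almost every choice of weights, every fine-tuning gradient is exactly a nonnegative combination of the clause's expected distillation updates on unlabeled tasks. Moreover, for any target model of the same architecture, there are a fixed task distribution and a constant step size under which these updates reach the target policy to any accuracy, uniformly over all inputs. With small learning rates, a single dataset approximates every member of a compact family of targets, and only its order decides which. The reachable policies include ones that no deterministic context induces in the base model. These are existence results, with no bound on task length or training time.

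## 1 INTRODUCTION

A rule can be shown to a model in its context, or it can be moved into the weights by context distillation (Askell et al., 2021; Snell et al., 2022). In the on-policy form used by Self-Distillation Policy Optimization (SDPO), the teacher is the current model with extra context and the student is the same model without it (Hübotter et al., 2026). When that context is an approved clause, the procedure looks easy to audit. Nobody writes labels or rewards, and every training target is the model's own response to the clause.

Anonymous (2027) study which weight updates a context can reproduce, and prove that some are beyond every deterministic context. They close by asking what this boundary implies for context-induced distillation, and whether distilled updates form a class with vulnerabilities of its own. We answer the expressivity part of these questions. An idealized, lossless student stays inside the boundary. A generic transformer trained by gradients need not: on suitable long tasks, distilling a single clause approximates every model of its architecture.

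There are three results, each for almost all initial weights under Assumption 1. First, the distillation updates of one clause positively span the space of all fine-tuning gradients, even at several generic models at once (Theorem 3). Second, one fixed task distribution can carry the base model arbitrarily close to any target, including targets that no context reaches (Theorem 4, Corollary 5). Third, plain stochastic gradient descent with a small learning rate does the same. Here one dataset serves a whole compact family of targets, and shuffling it leaves the model nearly unchanged (Theorem 6).

## 2 RELATED WORK

Theory on prompts asks what a frozen model can be made to do (Petrov et al., 2024; Meyer et al., 2025; Hsu & Lai, 2026; Anonymous, 2027), or converts a context into an input-dependent weight patch (Goldwaser et al., 2025). Work on self-distillation examines what the teacher's context contributes (Ichihara et al., 2026) and analyzes models with a trainable readout (Zuin et al., 2026). We know of no earlier description of the policies that self-distillation can reach in a deep transformer.

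The closest theorem points the other way. Cloud et al. (2025) show that if the teacher is a small *weight* perturbation of the student, a distillation step has nonnegative inner product with that perturbation, whatever the inputs. Theorem 3 shows that no such half-space exists for a teacher defined by a *context*. For labeled data, Shumailov et al. (2021) steer training by choosing natural batches whose gradients approximate adversarial ones, and Aden-Ali et al. (2026) elicit hidden traits by selecting subsets of preference data. Local steering by reweighting a fixed labeled sample is studied in *Lost in Discretization* (2027). We borrow the idea of steering by data selection from this line of work. What is new is that a model's own response to one fixed clause supplies every direction, with both signs.

Our proofs use several known ideas. Long inputs are treated by a mean-field limit (Castin et al., 2024). Causal attention is known to amplify early tokens (Barbero et al., 2024; Chowdhury, 2026), through the logarithmic kernels of iterated averages (Hardy, 1949). Recovering a network layer by layer goes back to Fefferman (1994), and Konda (2026) treats identifiability for deep attention. Marcotte & Bruna (2026) apply Ax's theorem to attention for a different purpose, interpolation. Our count of generic embeddings follows Sontag (2002).

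## 3 SETUP

**Models and states.** Tokens form a vocabulary $[V]$. A task $x$ is any nonempty token string, a response $y$ has a fixed length $T\ge1$, and $s_t=(x,y_{<t})$ is a state. Weights $\theta\in\mathbb R^P$ define logits $\zeta_\theta(s)\in\mathbb R^V$ and a next-token policy $\pi_\theta(\cdot\mid s)$. Prepending a string $S$ induces the shift
$$\delta_{\theta,S}(s,v)=\log\pi_\theta(v\mid Ss)-\log\pi_\theta(v\mid s).$$

**The transformer.** There are $L$ blocks of width $d$, each with $H$ heads of dimension $d_h$ and $d_f$ MLP units. Let $N(h)=h/\sqrt{1+\|h\|^2}$, which is RMS normalization with its constants scaled to one. We write $n_i=N(h_i)$ for the normalized input of a sublayer. Position $i$ starts from the embedding $e_v\in\mathbb R^d$ of its token. Each block applies an attention sublayer and then a SwiGLU sublayer:
$$h_i\leftarrow h_i+\sum_{a=1}^H\frac{\sum_{i'\le i}\exp(n_i^\top A^a_{i'-i}n_{i'})\,B^an_{i'}}{\sum_{i'\le i}\exp(n_i^\top A^a_{i'-i}n_{i'})},\qquad A^a_r=(W_Q^a)^\top R^rW_K^a,\quad B^a=W_O^aW_V^a, \tag{3.1}$$
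$$h_i\leftarrow\Phi(h_i)=h_i+\sum_{l=1}^{d_f}w_l^{\rm down}\,(w_l^{\rm up}\cdot n_i)(w_l^{\rm gate}\cdot n_i)\,\sigma(w_l^{\rm gate}\cdot n_i). \tag{3.2}$$
Here $\sigma$ is the logistic function. The fixed matrix $R$ is block diagonal, made of planar rotations by rational multiples of $2\pi$, and $m$ denotes its order. The case $R=I$ has no positional encoding. The logits are $G^\top N(h)$ at the last position, where $G\in\mathbb R^{d\times V}$ has columns $G_v$. The embeddings, the weights of each block and $G$ are separate parameters, and all are trained.

**Assumption 1 (sizes and clause).** The model is the transformer above, with
$$L\ge2,\qquad 2\le d_h<d\le Hd_h,\qquad d_f>d,\qquad V\ge2H(d_h+1)+4.$$
The clause $c$ is a fixed string containing at least two distinct tokens.

For 32 heads of dimension 128, the last inequality asks for 8,260 tokens. The clause may be one sentence or a whole constitution. "Almost every" refers to Lebesgue measure. There are countably many clauses and horizons, so in each theorem one null set serves all of them.

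**Distillation updates.** On task $x$, sample $y$ from the student and take the negative gradient of
$$\sum_{t=1}^T\mathrm{KL}\big(\pi_\theta(\cdot\mid s_t)\,\big\|\,\mathrm{stopgrad}\ \pi_\theta(\cdot\mid cs_t)\big).$$
This is the basic SDPO update with context $c$. Its expectation $X_x(\theta)\in\mathbb R^P$ satisfies, for every direction $u$,
$$\langle u,X_x(\theta)\rangle=\mathbb E_y\sum_{t=1}^T\operatorname{Cov}_{v\sim\pi_\theta(\cdot\mid s_t)}\big(\partial_u\zeta_\theta(s_t,v),\ \delta_{\theta,c}(s_t,v)\big). \tag{3.3}$$

**Fine-tuning gradients.** Let $\mathcal W(\theta)$ be the span of $\nabla_\theta\log\pi_\theta(v\mid s)$ over all states and tokens. It contains the gradient of every differentiable function of finitely many next-token probabilities. Supervised, preference and policy-gradient updates all lie in it.

**Approximation error.** Following Anonymous (2027), we compare policies by the oscillation $\operatorname{osc}(w)=\max_vw_v-\min_vw_v$. We take the worst case over strings of every length:
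$$\operatorname{dist}(\theta,\theta')=\sup_s\operatorname{osc}\big(\log\pi_\theta(\cdot\mid s)-\log\pi_{\theta'}(\cdot\mid s)\big).$$
By Lemmas 9 and 10 of that paper, the response distributions on every task are then within $T\operatorname{dist}(\theta,\theta')/4$ in total variation.

## 4 DOES THE CLAUSE CONSTRAIN A DISTILLATION STEP?

### 4.1 WHEN IT DOES

Suppose the student is a table that can move toward its teacher separately at each state. Starting from $\pi^0=\pi_\theta$, let
$$\pi^{i+1}(\cdot\mid s)\ \propto\ \pi^i(\cdot\mid s)^{1-\alpha}\,\pi^i(\cdot\mid cs)^{\alpha}, \tag{4.1}$$
where $\alpha\in[0,1]$, and even the clause, may depend on $i$ and $s$.

**Proposition 2 (lossless distillation).** *Under (4.1), for every $i$ and $s$, the vector $\log\pi^i(\cdot\mid s)-\log\pi_\theta(\cdot\mid s)$ is, up to a constant, a convex combination of shifts $\delta_{\theta,S}(s,\cdot)$. In particular it is orthogonal to every $\mathbf a\in\mathbb R^V$ with $G\mathbf a=0$ and $\mathbf 1^\top\mathbf a=0$.*

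Appendix A gives the proof. Lossless distillation thus inherits the frozen-readout invariant of Anonymous (2027, Theorem 8).

A parametric student would also be constrained if the clause acted like a weight direction $u$, that is, if $\delta_{\theta,c}=\partial_u\zeta_\theta$ up to constants. Each covariance in (3.3) would then be a variance, and every update would lie in the half-space $\langle u,\cdot\rangle\ge0$.

### 4.2 WHY IT DOES NOT IN A GENERIC TRANSFORMER

**Theorem 3 (one clause supplies every gradient).** *Under Assumption 1, let $k\ge1$. For almost every $(\theta_1,\dots,\theta_k)$ there is a finite set $\mathcal X$ of tasks with the following property. For all $w_1\in\mathcal W(\theta_1),\dots,w_k\in\mathcal W(\theta_k)$ there are numbers $\omega_x\ge0$ with*
$$\sum_{x\in\mathcal X}\omega_xX_x(\theta_i)=w_i\qquad\text{for }i=1,\dots,k.$$

Appendices B–D give the proof.

For $k=1$, any fine-tuning step equals an expected distillation step for some task distribution and step size. This includes the exact negative of the step that the clause produces on its intended tasks. By Carathéodory's theorem, each step needs at most $P$ tasks. By the chain rule, the equality passes to LoRA or any other differentiable parameterization of these weights.

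The main difficulty is the sign, since a trainer can repeat a task but cannot subtract it. We use tasks of length $n$ that open with a *preamble* of length $n/\log n$ and continue with a *probe*. As $n$ grows, the probe alone determines the student's output and Jacobian. The leading effect of the clause, however, is relayed through the preamble.

As an illustration, take two blocks with one uniform head each and no MLP or normalization. Prepending $c$ changes the last hidden state by
$$|c|\,\frac{\log n}{n}\,\Big(B_2B_1(\bar e_{\rm clause}-\bar e_{\rm preamble})+o(1)\Big),$$
where the bars denote mean embeddings. A token of the clause counts as a surplus if the preamble contains it slightly less often, and as a deficit if the preamble contains it slightly more often. The preamble can therefore reverse the teacher's signal while leaving the student asymptotically unchanged. Appendix B proves this for the full architecture. Appendices C and D show that varying the probe then produces every direction.

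## 5 DOES THE CLAUSE CONSTRAIN A TRAINING RUN?

### 5.1 ONE TASK DISTRIBUTION REACHES ANY TARGET

Theorem 3 prescribes the update at many points at once, so the task distribution need not change during training.

**Theorem 4 (fixed task distribution).** *Under Assumption 1, the following holds for almost every $\theta$. For every $\theta'\in\mathbb R^P$ and $\varepsilon>0$ there are a distribution $D$ on finitely many tasks, a step size $\eta>0$ and an integer $k$ such that the iteration*
$$\theta_0=\theta,\qquad\theta_{i+1}=\theta_i+\eta\,\mathbb E_{x\sim D}X_x(\theta_i)$$
*moves by at most $\varepsilon$ in each step, is constant from step $k$ on, and has $\operatorname{dist}(\theta_k,\theta')<\varepsilon$. If independent minibatches of tasks and responses replace the expectation, the $k$-th iterate tends to $\theta_k$ in probability as the batch size grows.*

**Corollary 5 (beyond every context).** *In Theorem 4, for any given state $s_0$, the run can be chosen so that no deterministic context, whether a hard prompt or a key–value prefix, makes the base model reproduce $\pi_{\theta_k}(\cdot\mid s_0)$.*

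Appendix E.2 gives both proofs.

### 5.2 WITH SMALL STEPS, ONE DATASET REACHES MANY TARGETS

The step size in Theorem 4 may be large, because long tasks give weak signals. If the trainer controls the order of the tasks, every sufficiently small step size works. By *one pass* we mean stochastic gradient descent with constant learning rate $\eta$, using one task and one sampled response per step.

**Theorem 6 (one dataset).** *Under Assumption 1, the following holds for almost every $\theta$. Let $\mathcal K\subset\mathbb R^P$ be compact and let $\varepsilon>0$. For every sufficiently small $\eta$ there is a finite multiset of tasks such that:*

*(i) For each $\theta'\in\mathcal K$ there is an order, fixed in advance, in which one pass from $\theta$ ends at weights $\hat\theta$ with $\operatorname{dist}(\hat\theta,\theta')<\varepsilon$, with probability at least $1-\varepsilon$.*

*(ii) One pass in a uniformly random order ends with $\operatorname{dist}(\hat\theta,\theta)<\varepsilon$, with probability at least $1-\varepsilon$.*

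Appendix E.3 gives the proof.

## 6 DISCUSSION

The limits of in-context alignment are not limits of self-distillation. In our setting the distilled policies are dense among all policies of the architecture. Any property that all distilled models share, and that survives limits in $\operatorname{dist}$, therefore holds for every model. Since $\operatorname{dist}$ covers adversarial inputs too, this applies to vulnerabilities as well as to guarantees. A guarantee for self-distillation must use something besides the clause, such as restrictions on the tasks or on training time.

The scope of the results is limited in several ways.

- The tasks are artificial and very long, and we do not bound their length or the duration of training. We do not show the effect within a deployed context window or in finite precision.
- The trainer knows the weights, and the final point in Theorem 4 is not claimed to be stable.
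- The teacher shares the student's current weights. A teacher frozen at the base model is not covered.
- Tied embeddings, sliding windows, grouped queries and query–key normalization are not modeled.

The main open question is how much steering remains possible with tasks of bounded length.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A FOUNDATIONS

Assumption 1 is in force throughout the appendices.

**Uniform bounds.** A head outputs a ratio of two averages. On a bounded set of weights, the denominator average lies between two positive constants, because $\|N(h)\|<1$. By induction over sublayers, hidden states and their weight derivatives are bounded uniformly over all strings. Hence $\operatorname{dist}(\theta,\theta')\le C\|\theta-\theta'\|$ on bounded sets.

**Symmetries.** The following maps preserve the policy:

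1. an orthogonal change of basis of the residual stream, applied to all weights;
2. $(W_Q,W_K)\mapsto(M^{-\top}W_Q,MW_K)$ in one head, with $MR=RM$;
3. $(W_O,W_V)\mapsto(W_OM^{-1},MW_V)$ in one head;
4. $(w^{\rm up}_l,w^{\rm down}_l)\mapsto(tw^{\rm up}_l,w^{\rm down}_l/t)$ in one unit;
5. $G\mapsto G+b\mathbf 1^\top$.

They generate a Lie group $\mathcal G$ of affine maps. Let $\mathcal N(\theta)$ be the tangent space to the orbit of $\theta$, and let $\Pi(\theta)$ be the orthogonal projector onto $\mathcal N(\theta)^\perp$. Then
$$X_x(\theta)\in\mathcal W(\theta)\subseteq\mathcal N(\theta)^\perp.$$
Let $\Theta^\circ$ be the open, $\mathcal G$-invariant set on which all head matrices have rank $d_h$, all up and down vectors are nonzero, and the embeddings span $\mathbb R^d$. The action is free on $\Theta^\circ$, so $\Pi$ is smooth there.

**Spanning tuples.** Call $(\theta_1,\dots,\theta_k)\in(\Theta^\circ)^k$ *spanning* if the convex cone generated by the vectors $(X_x(\theta_i))_{i\le k}$ equals $\prod_i\mathcal N(\theta_i)^\perp$. Finitely many tasks then suffice, since it is enough to generate a basis and its negative. The condition is open, because $\Pi$ is continuous. It is also preserved when each $\theta_i$ is moved by its own $g\in\mathcal G$, because $X_x(g\theta)=(Dg)^{-\top}X_x(\theta)$ and $\mathcal N(g\theta)=Dg\,\mathcal N(\theta)$.

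**Thin sets.** Call a set *thin* if it lies in a countable union of sets of codimension at least two that are definable in the real exponential field. That field is o-minimal (Wilkie, 1996). So dimension can be counted fiber by fiber, and definable maps do not increase it (van den Dries, 1998, Chapter 4). Thin sets are null.

Two points outside a thin set can be joined by a broken line that avoids it. Indeed, the lines from either point through the thin set cover only a null set, so almost every choice of a middle vertex works.

**Independent exponentials.** We use the following case of Ax (1971, Theorem 3). If real-analytic functions $y_1,\dots,y_n$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree over $\mathbb R$ at least $n$ plus the generic rank of the Jacobian of $y$.

**Lemma 7 (new exponentials).** *Let $y_1,\dots,y_{n+p}$ be analytic functions of $\mu$ on a connected open subset of $\mathbb R^q$, all algebraic over $E=\mathbb R(\mu,e^{y_1},\dots,e^{y_n})$. Suppose $y_{n+1},\dots,y_{n+p}$ are linearly independent over $\mathbb Q$ modulo $\mathbb R+\sum_{i\le n}\mathbb Qy_i$. Then their exponentials are algebraically independent over $E$, and hence over every algebraic extension of $E$.*

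*Proof.* Keep a maximal subset of $y_1,\dots,y_n$ that is $\mathbb Q$-independent modulo constants. The original $E$ is algebraic over the field so obtained, so we may assume all the $y_i$ are independent in this sense. For all but countably many real $t\neq0$, the family stays independent when $t\mu_1,\dots,t\mu_q$ are added. Ax's theorem gives transcendence degree at least $n+p+2q$ for the resulting field. That field is algebraic over the one generated by the $n+p+2q$ functions $\mu_j$, $e^{t\mu_j}$ and $e^{y_i}$. These functions are therefore algebraically independent. ∎

*Proof of Proposition 2.* We claim that $\log\pi^i(\cdot\mid s)$ is, up to a constant, a convex combination of vectors $\log\pi_\theta(\cdot\mid Ss)$. For $i=0$, take $S$ empty. The claim at $s$ and at $cs$, together with (4.1), gives the claim for $i+1$. Finally, each $\log\pi_\theta(\cdot\mid Ss)$ has the form $G^\top n+t\mathbf 1$, which is orthogonal to $\mathbf a$. ∎

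## B LONG TASKS GIVE UPDATES OF BOTH SIGNS

**The objects.** A position $i$ holding token $v$ has the *letter* $z_i=(v,\,i\bmod m)$ in $\mathcal Z=[V]\times\mathbb Z_m$. The second coordinate is its *phase*. A *source* is a vector $\mu\in\mathbb R_{\ge0}^{\mathcal Z}$ with $\sum_v\mu_{v,\varphi}=1/m$ for each phase $\varphi$. Sources form a polytope $\mathcal S$. By the strong law of large numbers, every source is the limiting letter frequency of some infinite string.

For a head $a$ of a given block and letters $z,z'$ with phases $\varphi,\varphi'$, put
$$f^a_{zz'}(h,h')=\exp\big(N(h)^\top A^a_{\varphi'-\varphi}N(h')\big)\,\big(1,\ B^aN(h')\big),\qquad\psi(Z,Y)=Y/Z.$$
The head outputs $\psi$ of a sum of values of $f^a$. Define the *stationary states* by $h^0_{(v,\varphi)}=e_v$ and, for block $\ell$,
$$F^{\ell,a}_z=\sum_{z'}\mu_{z'}f^a_{zz'}\big(h_z^{2\ell-2},h_{z'}^{2\ell-2}\big),\qquad h_z^{2\ell-1}=h_z^{2\ell-2}+\sum_a\psi(F_z^{\ell,a}),\qquad h_z^{2\ell}=\Phi_\ell(h_z^{2\ell-1}).$$
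Write $n^j_z=N(h^j_z)$, $\zeta_z=G^\top n_z^{2L}$ and $p_z=\operatorname{softmax}(\zeta_z)$. All of these are analytic functions of $\mu$ near $\mathcal S$.

A perturbation $E=(E^a)_a$ of the sums $F_z^{\ell,a}$ changes the output of the block, to first order, by
$$\mathsf R_{\ell,z}(\mu)[E]=D\Phi_\ell\big(h_z^{2\ell-1}(\mu)\big)\sum_aD\psi\big(F_z^{\ell,a}(\mu)\big)E^a.$$
For a second source $\lambda$ and $\xi\in(\mathbb R^d)^{\mathcal Z}$, define the *relay*
$$\big(\mathsf T_\ell(\mu,\lambda)\xi\big)_z=\mathsf R_{\ell,z}(\mu)\Big[\Big(\sum_{z'}\lambda_{z'}\,D_2f^a_{zz'}\big(h_z^{2\ell-2}(\mu),h_{z'}^{2\ell-2}(\lambda)\big)\,\xi_{z'}\Big)_a\Big],$$
where $D_2$ differentiates the second argument.

Let $\nu$ be the source that has the token frequencies of $c$ at every phase. Choose distinct tokens $v_1,v_2$ of $c$, and put $\kappa_{v,\varphi}=\mathbf 1\{v=v_1\}-\mathbf 1\{v=v_2\}$. Then $\nu+\tau\kappa$ is a source for small $\tau$ of either sign. The first-block sums $F^1_z=(F_z^{1,a})_a$ are linear in the source, so we may define
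$$\xi^1_z=\mathsf R_{1,z}(\nu)[F^1_z(\kappa)],\qquad\xi^\ell=\mathsf T_\ell(\nu,\nu)\xi^{\ell-1},\qquad\chi_z(\mu)=G^\top DN\big(h_z^{2L}(\mu)\big)\big(\mathsf T_L(\mu,\nu)\xi^{L-1}\big)_z.$$

Finally, consider the Markov chain that starts at $z^{(1)}=z$, draws its next token from $p_{z^{(t)}}$, and advances the phase by one. Define $\Xi_{\mu,z}(\theta)\in\mathbb R^P$ by
$$\langle u,\Xi_{\mu,z}(\theta)\rangle=\mathbb E\sum_{t=1}^T\operatorname{Cov}_{p_{z^{(t)}}}\big(\partial_u\zeta_{z^{(t)}},\ \chi_{z^{(t)}}\big). \tag{B.1}$$

**Lemma 8 (sign reversal).** *For all $\theta_1,\dots,\theta_k$, every source $\mu$ and every letter $z$, both vectors $\pm(\Xi_{\mu,z}(\theta_i))_{i\le k}$ lie in the closed convex cone generated by the vectors $(X_x(\theta_i))_{i\le k}$.*

**Idea of the proof.** The clause perturbs position $i$ by order $1/i$. Each later block sums these perturbations and gains a logarithm, almost all of which comes from the preamble. After averaging over phases, the first perturbation vanishes when the preamble has source $\nu$, and it changes sign there.

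*Proof.* Fix infinite strings with letter frequencies $\lambda$ and $\mu$, and an offset $r\in\{0,\dots,m-1\}$. Let $n\to\infty$ through integers with the phase of $z$, and put $n_1=\lfloor n/\log n\rfloor$. The task $x_{n,r}$ occupies positions $r+1,\dots,n$. It follows the first string up to position $n_1$, follows the second up to $n-1$, and ends with the letter $z$. In the teacher, the clause occupies positions $r-|c|+1,\dots,r$. We may number positions this way because (3.1) uses only their differences. There are finitely many responses, so all estimates below are uniform over them.

*Step 1: the student becomes stationary.* Along the first string, $h_i^j-h^j_{z_i}(\lambda)\to0$ as $i\to\infty$. This follows by induction on $j$, since each attention average converges to its stationary value. In the full task, for each $b>0$,
$$\max_{bn\le i<n+T}\|h_i^j-h^j_{z_i}(\mu)\|\to0.$$
For the induction step, positions below $b'n$ contribute $O(b'/b)$ to each average. The other positions have asymptotically stationary states and letter frequencies $\mu$. Let $n\to\infty$ and then $b'\to0$. Differentiating the recursion in $\theta$ gives continuous functions of averages of the same kind, so the weight derivatives converge too.

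*Step 2: the size of the clause's effect.* Let $\Delta_i^\ell$ be the teacher's state minus the student's after block $\ell$, with $\Delta_i^0=0$. Divide the attention sums of both models by $i$, which leaves $\psi$ unchanged. They then lie in a fixed compact set with positive first coordinate. Marking the teacher by a tilde, their difference at one head is
$$E_i=\frac1i\sum_{i'\le r}f(\tilde h_i,\tilde h_{i'})+\frac1i\sum_{r<i'\le i}\big[f(\tilde h_i,\tilde h_{i'})-f(h_i,h_{i'})\big].$$
Therefore
$$\|E_i\|+\|\Delta_i^\ell\|\le C\Big(\frac1i+\|\Delta_i^{\ell-1}\|+\frac1i\sum_{r<i'\le i}\|\Delta_{i'}^{\ell-1}\|\Big).$$
By induction, both terms on the left are $O((1+\log i)^{\ell-1}/i)$, uniformly over tasks. In particular, their squares are summable. For $\ell\ge2$, Taylor expansion now gives
$$E_i=\frac1i\sum_{r<i'\le i}D_2f(h_i,h_{i'})\,\Delta_{i'}^{\ell-1}+O\Big(\frac{(1+\log i)^{\ell-2}}{i}\Big). \tag{B.2}$$

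*Step 3: the effect inside the preamble.* In block 1, $E_i$ consists of the clause terms alone. Along the first string, $\Delta^1_i=(\xi^{1,r}_{z_i}+o(1))/i$, where
$$\xi^{1,r}_z=\mathsf R_{1,z}(\lambda)\Big[\Big(\sum_{i'\le r}f^a_{zz_{i'}}(h_z^0,h^0_{z_{i'}})\Big)_a\Big].$$
For $\ell\ge2$, partial summation gives
$$\sum_{r<i'\le i,\ z_{i'}=z'}\frac{(\log i')^{\ell-2}}{i'}=(\lambda_{z'}+o(1))\frac{(\log i)^{\ell-1}}{\ell-1}.$$
The weights $(\log i')^{\ell-2}/i'$ have divergent sum, so factors that tend to zero with $i'$ contribute only lower-order terms. Step 1 and (B.2) then give, by induction,
$$\Delta_i^\ell=\frac{(\log i)^{\ell-1}}{(\ell-1)!\;i}\big(\xi^{\ell,r}_{z_i}+o(1)\big),\qquad\xi^{\ell,r}=\mathsf T_\ell(\lambda,\lambda)\,\xi^{\ell-1,r}.$$

*Step 4: the effect on the response.* Apply (B.2) with $\ell=L$ and $n\le i<n+T$. By Step 2, positions beyond $n_1$ contribute $O((\log n)^{L-2}\log\log n/n)$. By causality, Step 3 applies to positions up to $n_1$, and $\log n_1\sim\log n$. With $\epsilon_n=(\log n)^{L-1}/((L-1)!\,n)$, we obtain
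$$\Delta_i^L=\epsilon_n\Big(\big(\mathsf T_L(\mu,\lambda)\,\xi^{L-1,r}\big)_{z_i}+o(1)\Big).$$
By (3.3) and Step 1, $X_{x_{n,r}}(\theta)/\epsilon_n$ converges to the vector defined by (B.1) with $\chi_z$ replaced by
$$G^\top DN\big(h_z^{2L}(\mu)\big)\big(\mathsf T_L(\mu,\lambda)\,\xi^{L-1,r}\big)_z.$$
This limit is linear in $\xi^{1,r}$, with coefficients continuous in $\lambda$.

*Step 5: both signs.* As $r$ varies, each clause token takes each phase once. Since $\psi$ is scale invariant, $D\psi(F)F=0$, and hence $\mathsf R_{1,z}(\lambda)[F^1_z(\lambda)]=0$. For $\lambda=\nu+\tau\kappa$ this yields
$$\frac1m\sum_r\xi_z^{1,r}=|c|\,\mathsf R_{1,z}(\lambda)[F_z^1(\nu)]=-\tau|c|\,\mathsf R_{1,z}(\lambda)[F^1_z(\kappa)].$$
Average the limits of Step 4 over $r$, divide by $|\tau||c|$, and let $\tau\to0$ from either side. The results are $\pm\Xi_{\mu,z}(\theta)$. Neither the tasks nor the positive coefficients depend on $\theta$, so the construction serves all $\theta_i$ at once. ∎

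## C REGULAR WEIGHTS

**The objects.** In the first block, put $\mathbf k^a_{v,r}=(A^a_r)^\top N(e_v)$ and $\bar B=\sum_aB^a$. Call $\theta$ *regular* if the following five conditions hold.

**(R1)** $\theta\in\Theta^\circ$, and each of these families spans $\mathbb R^d$: the down vectors of any block; the differences $G_v-G_V$ for $v<V$; any one embedding together with the columns of the first block's matrices $W_O^a$.

**(R2)** Each of these families is linearly independent over $\mathbb Q$: the gate vectors of any block; the differences $G_v-G_V$ for $v<V$; for any block and $r\in\mathbb Z_m$, the $2H$ matrices $A^a_r$ and $(A^a_{-r})^\top$.

**(R3)** The vectors $\mathbf k^a_{v,r}$, for $a\le H$, $v\in[V]$ and $r\in\mathbb Z_m$, are nonzero and pairwise distinct.

**(R4)** In each of the following spaces of functions of $e\in\mathbb R^d$, only the zero function vanishes at all $V$ embeddings. Here $n=N(e)$.

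- (a) For $(v,r)\ne(v',r')$, the span of $1$ and the coordinates of $\exp(\mathbf k\cdot n)(1,W_V^an)$, over first-block heads $a$ and $\mathbf k\in\{\mathbf k^a_{v,r},\mathbf k^a_{v',r'}\}$.
- (b) For a single $\mathbf k=\mathbf k^a_{v,r}$, the span of $1$ and the coordinates of $\exp(\mathbf k\cdot n)(1,n)$.
- (c) The span of $1$, the coordinates of $n$, and the entries of a single row of $\bar B\,DN(e)$.

**(R5)** For every letter $z$, the vector $\chi_z(\nu)\in\mathbb R^V$ is not a multiple of $\mathbf 1$.

**Lemma 9 (genericity).** *The weights that are not regular form a thin set.*

*Proof. Step 1: (R1) and (R2).* A non-square matrix loses full rank in codimension at least two, which gives (R1). A fixed rational relation among the vectors in (R2) has codimension $d$.

Consider a rational relation among the matrices in which head $a$ has coefficients $(t,t')\ne0$. Fix all weights except its $W_K$, with $W_Q$ of full rank. The relation is an affine equation in $W_K$ with linear part
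$$W_K\mapsto t\,W_Q^\top R^rW_K+t'\,W_K^\top R^rW_Q.$$
Take a unit vector $p\in\ker W_Q$ and $W_K=qp^\top$. Multiplying the image by $p$ on the right gives $tW_Q^\top R^rq$. Multiplying it by $p^\top$ on the left gives $t'q^\top R^rW_Q$. So the image determines $q$, and the linear part has rank at least $d_h\ge2$.

*Step 2: (R3).* We have $\mathbf k_{v,r}=W_K^\top q_{v,r}$ with $q_{v,r}=R^{-r}W_QN(e_v)$, and $W_K^\top$ is injective. An equation $q_{v,r}=0$ or $q_{v,r}=q_{v',r'}$ confines $N(e_v)$ to an affine subspace of codimension at least two. For $v=v'$ this uses $\operatorname{rank}(R^{-r}-R^{-r'})\ge2$. The map $N$ is a diffeomorphism onto the open unit ball, so these conditions are thin. A coincidence between different heads has codimension $d$ in one of their key matrices.

*Step 3: (R4).* Each space has dimension at most $d_*=2H(d_h+1)+1$ and depends on at most two embeddings. Fix the weights on which it depends. Up to scale, its nonzero functions form a family of dimension at most $d_*-1$. Each is analytic, so it vanishes on a set of codimension at least one. Requiring some nonzero function to vanish at $V-2$ further embeddings therefore has codimension at least $(V-2)-(d_*-1)\ge2$.

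*Step 4: (R5).* Work at $\mu=\nu$, where $h_z^j$ and $\xi_z^\ell$ do not depend on the phase. Each sublayer has the form $h\mapsto h+Wo$, where $W$ is its output matrix and $o$ does not depend on $W$. For $b\ne0$, the solutions $W$ of $b+Wo=0$ have codimension at least $d$. By induction from the embeddings, outside a thin set all $h^j_z$ are nonzero, and $h^j_z\ne\pm h^j_{z'}$ for distinct tokens. For the same reason, $D\Phi_\ell$ keeps a nonzero incoming perturbation nonzero outside a thin set.

We show by induction that, outside a thin set, $\xi^\ell_z\ne0$ for all $z$ and $\ell\le L$. We have $\xi_z^\ell=D\Phi_\ell\sum_aW_O^aW_V^a\beta^a$, where $\beta^a$ is the first-order change in head $a$'s attention-weighted mean of the normalized states. Within this block, $\beta^a$ depends only on $(W_Q^a,W_K^a)$, and it does so analytically. It is not identically zero:

- In block 1, taking $W_K^a=0$ gives $\beta^a=m(N(e_{v_1})-N(e_{v_2}))\neq0$.
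- In a later block, let $v_*$ be a clause token whose normalized input $n_*=N(h_*)$ has the largest norm. Choose $W_Q^a$ so that the query is a unit vector $q$, and let $W_K^a=tqn_*^\top$. The score of a clause token $v$ at phase difference $r$ is $t(q^\top R^rq)(n_*\cdot n_v)$. Its maximum $t\|n_*\|^2$ is attained only for $v=v_*$. As $t\to\infty$, the attention on other tokens decays exponentially, while score derivatives are $O(t)$. Hence $\beta^a\to DN(h_*)\,\xi^{\ell-1}_{v_*}\ne0$.

Assumption 1 implies $H\ge2$, and the two heads have separate parameters, so $\beta^1=\beta^2=0$ has codimension at least two. If $\beta^a\ne0$, then $W_V^a\beta^a=0$ has codimension $d_h$. Outside that set, $\sum_aW_O^aW_V^a\beta^a=0$ has codimension $d$. This completes the induction. Finally, $\chi_z(\nu)=G^\top DN(h_z^{2L})\xi_z^L$ is a multiple of $\mathbf 1$ only for $G$ in a set of codimension $V-1$. ∎

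## D PROOF OF THEOREM 3

### D.1 EACH SUBLAYER ADDS INDEPENDENT VARIABLES

**The objects.** Fix a regular $\theta$. We regard stationary quantities as functions of $\mu$ on the relative interior of $\mathcal S$, inside the field of quotients of real-analytic functions. In this field, a sum of squares vanishes only if each term does.

Let $\rho^j_z=\sqrt{1+\|h_z^j\|^2}$. For $j\ge1$, the *exponents* of sublayer $j+1$ are:

- for an MLP, the functions $w_l^{\rm gate}\cdot n_z^j$;
- for attention, the scores $(n_z^j)^\top A^a_{\varphi'-\varphi}n_{z'}^j$;
- for the readout, counted as sublayer $2L+1$, the functions $(G_v-G_V)\cdot n_z^{2L}$ with $v<V$.

The formula for $\chi$ also involves the mixed scores $(n_z^j)^\top A^a_{\varphi'-\varphi}n^j_{z'}(\nu)$ with $j=2L-2$. These are real linear forms in the $n_z^j$. We add a $\mathbb Z$-basis of the group of forms they generate to the exponents of the last attention sublayer.

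Define fields by $K_0=\mathbb R$, $\mathbb F_1=\mathbb R(\mu)$, and
$$K_j=\mathbb F_j(\rho_z^j:z\in\mathcal Z),\qquad\mathbb F_{j+1}=K_j\big(e^y:\ y\text{ an exponent of sublayer }j+1\big).$$
A dot denotes the derivative along a fixed weight direction $u$. By the recursion, the coordinates of $h_z^j$ and $\dot h_z^j$ lie in $\mathbb F_j$. Those of $n_z^j$ and $\dot n_z^j$ lie in $\rho_z^j\mathbb F_j$. Those of $\dot\zeta_z$ and $\chi_z$ lie in $K_{2L}$.

**Lemma 10 (independence).** *For regular $\theta$ and $1\le j\le2L$:*

*(a) The functions $1$ and $\rho_z^j$, $z\in\mathcal Z$, are linearly independent over $\mathbb F_j$.*

*(b) $b\cdot h^j_z\ne0$ for every nonzero $b\in\mathbb R^d$. For even $j$, the coordinates of all the $n_z^j$ are jointly algebraically independent over $K_{j-1}$.*

*(c) The exponents of sublayer $j+1$ are $\mathbb Q$-independent modulo $K_{j-1}$, and their exponentials are algebraically independent over $K_j$.*

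*Proof.* We use induction on $j$. The field $\mathbb F_j$ is freely generated over $K_{j-1}$: by affine coordinates of $\mathcal S$ if $j=1$, and by the exponentials of sublayer $j$ otherwise.

*Step 1: generators for odd $j$.* Let $Z_z^a$ be the denominator of head $a$, and let $o_z^a$ be its attention-weighted mean of the vectors $W_V^an^{j-1}_{z'}$. For two distinct letters, consider the $2H(d_h+1)$ coordinates of $(Z^a,Z^ao^a)$. They are affine in the free generators. We claim that no nontrivial linear combination of them is constant.

For $j=1$, a combination has the form $\sum_{v,\varphi}\mu_{v,\varphi}\phi_\varphi(e_v)$. If it is constant on $\mathcal S$, then $\phi_0(e_v)$ does not depend on $v$. By (R4a), $\phi_0$ is a constant function. Exponential polynomials with distinct frequencies are linearly independent, so (R3) and the full rank of $W_V^a$ force all coefficients to vanish.

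For $j\ge3$, each pair $(a,z)$ has its own generators. Their coefficient vectors $\mu_{z'}(1,W_V^an^{j-1}_{z'})$ span $K_{j-1}^{1+d_h}$ by (b) at $j-1$. This proves the claim.

After a change of generators, the coordinates of the $o^a$ for both letters are therefore among the free generators. Moreover, $h_z^j=h_z^{j-1}+\sum_aW_O^ao_z^a$.

*Step 2: generators for even $j$.* The gates $\sigma_{zl}=\sigma(w_l^{\rm gate}\cdot n_z^{j-1})$ are free generators, and
$$h_z^j=h_z^{j-1}+\sum_lt_{zl}\,w_l^{\rm down}\,\sigma_{zl},\qquad t_{zl}=(w_l^{\rm up}\cdot n_z^{j-1})(w_l^{\rm gate}\cdot n_z^{j-1}). \tag{D.1}$$
By (b) at $j-1$, each $t_{zl}$ is nonzero.

*Step 3: part (a).* In both cases, for $z\ne z'$, the states $h^j_z$ and $h^j_{z'}$ are nonconstant affine functions of disjoint sets of free generators. The polynomial $1+\|h_z^j\|^2$ has degree two and no zero over $K_{j-1}$. It thus has no linear factor and is irreducible. So $1$ and the $(\rho_z^j)^2$ represent distinct square classes of $\mathbb F_j$. Their square roots transform under distinct characters of $\operatorname{Gal}(K_j/\mathbb F_j)$, and are therefore linearly independent.

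*Step 4: part (b).* For even $j$, the down vectors span $\mathbb R^d$. By (D.1), the coordinates of all the $h_z^j$ are algebraically independent over $K_{j-1}$. They are algebraic over the coordinates of the $n_z^j$, so those are independent too. For odd $j$, the equation $b\cdot h_z^j=0$ forces $b\cdot h_z^{j-1}=0$ and $b^\top W_O^a=0$ for all $a$. Then $b=0$, by (R1) if $j=1$ and by induction otherwise.

*Step 5: part (c).* For an MLP or the readout, a nontrivial rational combination of exponents equals $\sum_zb_z\cdot n_z^j$, where some $b_z\ne0$ by (R2). By (a) and (b), this is not in $\mathbb F_j$, and so not in $K_{j-1}$.

For attention, $j$ is even and a rational combination is a real polynomial in the independent vectors $n_z^j$. It lies in $K_{j-1}$ only if it is constant. Its part bilinear in $(n_z^j,n_{z'}^j)$, or quadratic in $n_z^j$, then gives a rational relation among the $A^a_r$ and $(A^a_{-r})^\top$. This relation is trivial by (R2). The added linear forms are independent by construction.

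All earlier exponents lie in $K_{j-1}$, and $K_j$ is algebraic over the field generated by $\mu$ and their exponentials. Lemma 7 now gives (c). ∎

### D.2 STATIONARY STATES DETECT EVERY WEIGHT DIRECTION

**Lemma 11 (identifiability).** *Let $\theta$ be regular. If $\partial_u\zeta_z(\mu)$ is a multiple of $\mathbf 1$ for all $z$ and $\mu$, then $u\in\mathcal N(\theta)$.*

**Idea of the proof.** The derivative of a sublayer's output is a polynomial in that sublayer's gates or attention weights, which are independent variables. If it vanishes, so does each coefficient. The residual connection then passes the same condition to the sublayer below.

*Proof. Step 1: the readout.* Write $h=h_z^{2L}$ and $n=N(h)$. For each $v$,
$$(\dot G_v-\dot G_V)\cdot n+(G_v-G_V)\cdot\dot n=0.$$
By (R1), $\dot n=\Gamma n$ for a real matrix $\Gamma$ that does not depend on $z$ or $\mu$. Since $h=n/\sqrt{1-\|n\|^2}$, this means
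$$\dot h=\Gamma h+(h^\top\Gamma h)\,h.$$
As a polynomial in the last MLP's gates, $\dot h$ has degree at most two, while $h$ is affine with surjective linear part. The cubic terms must vanish, so $\Gamma+\Gamma^\top=0$.

Subtract from $u$ the generator of the residual rotation $e^{t\Gamma}$. This leaves $\dot\zeta$ unchanged and makes $\dot h_z^{2L}=0$ for all $z$. Lemma 10(b) then gives $\dot G=b\mathbf 1^\top$ for some $b$.

*Step 2: an MLP.* Suppose $\dot h_z^j=0$ for all $z$, with $j$ even. Differentiating (D.1) gives
$$0=\dot h_z^{j-1}+\sum_l\Big[\partial_u(t_{zl}w_l^{\rm down})\,\sigma_{zl}+t_{zl}w_l^{\rm down}\,\partial_u(w_l^{\rm gate}\cdot n_z^{j-1})\,\sigma_{zl}(1-\sigma_{zl})\Big].$$
The constant term gives $\dot h_z^{j-1}=0$. With Lemma 10(b), the quadratic terms give $\dot w_l^{\rm gate}=0$. The linear terms then give $\partial_u\big(w_l^{\rm down}(w_l^{\rm up})^\top\big)=0$.

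*Step 3: attention above the first block.* Suppose $\dot h_z^j=0$ for all $z$, with $j\ge3$ odd. Let $\alpha_z^a$ be the attention distribution on letters and $y^a_{zz'}$ the scores, and abbreviate $n_z=n_z^{j-1}$. Then
$$0=\dot h_z^{j-1}+\sum_a\Big[\mathbb E_{z'\sim\alpha_z^a}\,\partial_u(B^an_{z'})+\operatorname{Cov}_{z'\sim\alpha_z^a}\big(\dot y^a_{zz'},B^an_{z'}\big)\Big].$$
By Lemma 10(c), the only algebraic relations among the attention weights over $K_{j-1}$ are that each distribution sums to one. We may therefore substitute arbitrary distributions for the $\alpha_z^a$.

Substituting point masses shows that $\partial_u(B^an_{z'})$ does not depend on $z'$. Its coordinates lie in $\rho_{z'}^{j-1}\mathbb F_{j-1}$, so it is zero by Lemma 10(a). Hence $\dot h_z^{j-1}=0$ for all $z$, and $\dot B^a=0$.

Now give head $a$ the uniform distribution on two letters $z',z''$, both different from $z$, and keep point masses at the other heads. This yields
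$$\big(n_z^\top\dot A^a_{\varphi'-\varphi}n_{z'}-n_z^\top\dot A^a_{\varphi''-\varphi}n_{z''}\big)\,B^a(n_{z'}-n_{z''})=0.$$
The three vectors are algebraically independent and $B^a\neq0$. Thus $\dot A^a_r=0$ for every $r$.

*Step 4: the embeddings.* Steps 2 and 3 lead down to $\dot h^1_z=0$, which extends to all of $\mathcal S$ by continuity. At the source supported on one token $v'$, we have $h^1_{(v,\varphi)}=e_v+\bar BN(e_{v'})$. So $\dot e_v$ equals a single vector $b$ for all $v$, and
$$b+(\partial_u\bar B)N(e)+\bar B\,DN(e)\,b=0$$
at every embedding $e$. By (R4c), this holds on all of $\mathbb R^d$. Add the equations at $e$ and $-e$ and let $\|e\|\to\infty$. Since $N$ is odd and $DN(e)\to0$, we get $b=0$.

*Step 5: the first attention sublayer.* Fix $z=(v,\varphi)$ and write $F_z^{1,a}=(Z^a,Y^a)$, which is affine on $\mathcal S$. We have
$$\sum_a\frac{\dot Y^aZ^a-Y^a\dot Z^a}{(Z^a)^2}=0.$$
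By Step 1 of the proof of Lemma 10, the $Z^a$ are nonconstant and pairwise non-proportional, and $Z^a$ does not divide $Y^a$. A pole of one summand cannot cancel against the others, so no summand has a pole. It follows that $\dot Z^a=tZ^a$ for a real $t$.

Fix a phase $\varphi'$ and put $\mathbf k=\mathbf k^a_{v,\varphi'-\varphi}$. The identity $\dot Z^a=tZ^a$ implies that $\exp(\mathbf k\cdot n)(\dot{\mathbf k}\cdot n-t)$ takes the same value at all normalized embeddings. By (R4b) it is constant. Since $\mathbf k\ne0$, this forces $\dot{\mathbf k}=0$ and $t=0$. The normalized embeddings span $\mathbb R^d$, so $\dot A^a_r=0$ for every $r$.

Now $\dot Y^a/Z^a$ has no pole, so it is a constant vector $b'$. The same argument applied to $\exp(\mathbf k\cdot n)(\dot B^an-b')$ gives $\dot B^a=0$.

*Step 6: the factors.* By full rank, $\dot B=0$ means $\dot W_V=MW_V$ and $\dot W_O=-W_OM$ for some $M$. Likewise, $\dot A_0=0$ means $\dot W_K=M'W_K$ and $\dot W_Q=-M'^\top W_Q$, and $\dot A_1=0$ then gives $M'R=RM'$. Each pair of up and down vectors changes only by opposite scalings. These directions, and $\dot G=b\mathbf 1^\top$, are tangent to symmetries 2–5. ∎

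### D.3 THEOREM 3

Call a tuple of regular points *separated* if the readout exponents of all its models are jointly $\mathbb Q$-independent, modulo constants and the $\mathbb Q$-span of their other exponents. We show that almost every tuple is separated and that separated tuples are spanning. This proves the theorem, since $\mathcal W(\theta)\subseteq\mathcal N(\theta)^\perp$.

*Proof of Theorem 3. Step 1: separated tuples have full measure.* Fix all weights except the readouts. The other exponents are then fixed, and their $\mathbb Q$-span is countable. A given nontrivial rational combination of readout exponents is a linear function of the readouts, with values in functions modulo constants. This linear function is nonzero by Lemma 10(a) and (b). It therefore takes a value in that countable set only for a null set of readouts. There are countably many combinations, so Lemma 9 and Fubini's theorem give the claim.

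*Step 2: the vectors $\Xi$ span.* Let the tuple be separated, and suppose that
$$\sum_i\langle u_i,\Xi_{\mu,z}(\theta_i)\rangle=0\qquad\text{for all }\mu\text{ and }z.$$
Let $K$ be the field generated by the fields $K_{2L}$ of all $k$ models. By Lemma 7, the probabilities $p_z(v)$, taken over all models, all letters and all $v<V$, are algebraically independent over $K$. By (B.1), the left side is a polynomial in them with coefficients in $K$. So it remains zero when we substitute arbitrary distributions for the $p_z$ and keep $\dot\zeta$ and $\chi$ as they are.

Fix a model $i$, a starting letter $z$ and tokens $v\ne v'$. Substitute the uniform distribution on $\{v,v'\}$ for that model's $p_z$, and point masses everywhere else. Covariances under point masses vanish, and the chain visits $z$ at least once. Hence
$$\big(\dot\zeta_z(v)-\dot\zeta_z(v')\big)\big(\chi_z(v)-\chi_z(v')\big)=0\quad\text{in }K.$$
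By (R5) and continuity, the coordinates of $\chi_z$ are not all equal in $K$. The graph joining $v$ to $v'$ when $\chi_z(v)\ne\chi_z(v')$ is therefore connected. So all coordinates of $\dot\zeta_z$ agree, and Lemma 11 gives $u_i\in\mathcal N(\theta_i)$.

*Step 3: the cone.* By Step 2, the span of the vectors $(\Xi_{\mu,z}(\theta_i))_i$ contains $\prod_i\mathcal N(\theta_i)^\perp$. By Lemma 8, the cone generated by the distillation updates is dense in this space. A dense convex subset of a finite-dimensional space is the whole space, so the tuple is spanning. ∎

A single regular point is separated by Lemma 10(c). Thus **every regular point is spanning**.

## E PROOFS FOR TRAINING RUNS

### E.1 PATHS THAT GRADIENTS CAN FOLLOW

**Lemma 12 (paths).** *Let $\theta$ lie in the orbit of a regular point, and let $\theta'$ be regular. There is a piecewise smooth path $\vartheta:[0,1]\to\Theta^\circ$ from $\theta$ to a point of $\mathcal G\theta'$ such that every $\vartheta(t)$ is spanning and $\vartheta'(t)\perp\mathcal N(\vartheta(t))$.*

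*Proof.* Write $\theta=g_0\gamma(0)$, where $\gamma$ is a broken line of regular points ending at $\theta'$. Such a line exists by Lemma 9. We look for $g(t)\in\mathcal G$ with $g(0)=g_0$ such that $\vartheta=g\gamma$ satisfies
$$\vartheta'=\Pi(\vartheta)\,Dg\,\gamma'.$$
The action is free, so this determines $g'$ uniquely and is a smooth differential equation for $g$ on each segment.

Along $\gamma$, the head matrices have uniformly full rank, and the up and down vectors are bounded away from zero. The parameters $M^{\pm1}$, $t^{\pm1}$ and $b$ of $g$ can therefore be recovered from $\vartheta$, and they are bounded by $C(1+\|\vartheta\|)$. So $\|\vartheta'\|\le C(1+\|\vartheta\|)$. By Grönwall's inequality, $g$ stays in a compact subset of $\mathcal G$, and the solution exists on all of $[0,1]$. Each $\vartheta(t)$ lies in the orbit of a regular point, so it is spanning. ∎

### E.2 THEOREM 4 AND COROLLARY 5

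**Idea of the proof.** We follow a path from Lemma 12 by short generic steps. Theorem 3 then supplies one set of task weights that produces all these steps.

*Proof of Theorem 4. Step 1: generic steps.* Call a tuple *extendable* if it is spanning and, for every $j$, almost every extension by $j$ further points is spanning. By Appendix D.3 and Fubini's theorem, almost every $\theta$ is regular and extendable. Also, almost every one-point extension of an extendable tuple is extendable. The set of exceptional extensions is $\mathcal G$-invariant.

Let $(\theta_0,\dots,\theta_i)$ be extendable. The analytic map $(g,w)\mapsto g(\theta_i+w)$ on $\mathcal G\times\mathcal N(\theta_i)^\perp$ is a submersion at $w=0$. It is therefore a submersion for all $g$ and almost every $w$, and preimages of null sets are null. The preimage of the exceptional set is the product of $\mathcal G$ with the set of bad $w$. Hence $\theta_i+w$ gives an extendable extension for almost every $w\in\mathcal N(\theta_i)^\perp$.

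*Step 2: following the path.* Replace $\theta'$ by a regular point within $\varepsilon/2$ in $\operatorname{dist}$, and take $\vartheta$ from Lemma 12. For large $k$, define $\theta_{i+1}=\theta_i+w_i$ for $i<k$. Here we choose a nonzero $w_i\in\mathcal N(\theta_i)^\perp$ that keeps the tuple extendable and lies within $k^{-2}$ of
$$\Pi(\theta_i)\big(\vartheta(\tfrac{i+1}k)-\vartheta(\tfrac ik)\big).$$
The projector is Lipschitz near the path, and $\Pi(\vartheta)\vartheta'=\vartheta'$. So the errors $r_i=\|\theta_i-\vartheta(i/k)\|$ satisfy
$$r_{i+1}\le(1+C/k)\,r_i+C/k^2.$$
Thus $r_i=O(1/k)$, which also keeps the iterates near the path. For large $k$, every step has length at most $\varepsilon$, and $\operatorname{dist}(\theta_k,\theta')<\varepsilon/2$.

*Step 3: one distribution.* Put $w_k=0$. The tuple $(\theta_0,\dots,\theta_k)$ is spanning, so finitely many weights $\omega_x\ge0$ satisfy $\sum_x\omega_xX_x(\theta_i)=w_i$ for all $i\le k$. Take $\eta=\sum_x\omega_x>0$ and $D=\omega/\eta$. The minibatch statement follows by induction over the $k$ steps, since sampled updates are locally bounded and their means are continuous. ∎

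*Proof of Corollary 5.* Assumption 1 gives $V>d+1$, so some $\mathbf a\ne0$ satisfies $G\mathbf a=0$ and $\mathbf 1^\top\mathbf a=0$. Under any deterministic context, the base model's log-probabilities have the form $G^\top n+t\mathbf 1$ and are orthogonal to $\mathbf a$.

Choose $\theta'$ whose logits at $s_0$ equal $\mathbf a$, for instance with zero blocks, nonzero embeddings and a rank-one readout. Since $|\mathbf a^\top w|\le\frac12\|\mathbf a\|_1\operatorname{osc}(w)$ for every $w$,
$$\mathbf a^\top\log\pi_{\theta_k}(\cdot\mid s_0)\ge\|\mathbf a\|_2^2-\tfrac12\varepsilon\|\mathbf a\|_1,$$
which is positive for small $\varepsilon$. ∎

### E.3 THEOREM 6

**The objects.** A *schedule* is a bounded, piecewise continuous function $\omega(t)\ge0$ with one coordinate for each of finitely many tasks. It drives the equation $\vartheta'=\sum_x\omega_x(t)X_x(\vartheta)$. Its *usage* is the vector $\int\omega(t)\,dt$.

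**Idea of the proof.** We give each target a batch of tasks whose total update vanishes at the base model. In the right order, that batch leads to its target. The batches of all other targets are consumed at the start, where they cancel.

*Proof of Theorem 6. Step 1: every path from Lemma 12 has a schedule.* Fix a time $t_0$, treating the two sides of a corner separately. Since $\vartheta(t_0)$ is spanning, the velocity is a strictly positive combination of finitely many $X_x(\vartheta(t_0))$ that include a basis of $\mathcal N(\vartheta(t_0))^\perp$. For nearby times those tasks still give a basis. Their coefficients can thus be corrected continuously while remaining positive. Finitely many such intervals cover $[0,1]$.

*Step 2: equal usage.* Choose regular points $\theta'_1,\dots,\theta'_J$ that form an $\varepsilon/2$-net of $\mathcal K$ in $\operatorname{dist}$. Almost every $\theta$ is regular and forms a spanning pair with some regular $\theta^\sharp$. By Lemma 12, there is a path from $\theta$ to a point $\tilde\theta\in\mathcal G\theta^\sharp$, and from there to each orbit $\mathcal G\theta_j'$. Let $U^j$ be the usage of a schedule for the whole $j$-th route.

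The pair $(\theta,\tilde\theta)$ is spanning, so there are finitely supported $b^j\ge0$ with
$$\sum_xb_x^jX_x(\tilde\theta)=0,\qquad\sum_x(U_x^j+b_x^j)X_x(\theta)=0.$$
For target $j$, use the following schedule:

1. Run the constant schedule $\sum_{i\ne j}(U^i+b^i)$ for unit time. The model stays at $\theta$.
2. Travel to $\tilde\theta$.
3. Run the constant schedule $b^j$ for unit time. The model stays at $\tilde\theta$.
4. Travel to $\mathcal G\theta_j'$.

All these schedules have the same usage $U=\sum_i(U^i+b^i)$. The constant schedule $U$ keeps the model at $\theta$.

*Step 3: the dataset and its orders.* Take $\lfloor U_x/\eta\rfloor$ copies of each task $x$. For a given schedule, rescale time so that $\sum_x\omega_x(t)=1$, and put $\Lambda_x(t)=\int_0^t\omega_x$. Assign to the $i$-th copy of $x$ the first time at which $\Lambda_x$ reaches $i\eta$, and sort all copies by these times. If $C_x(i)$ counts the copies of $x$ among the first $i$ entries, then
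$$\max_{x,i}|\eta\,C_x(i)-\Lambda_x(i\eta)|\to0\qquad\text{as }\eta\to0. \tag{E.1}$$
For a uniformly random order, (E.1) holds in probability for the constant schedule $U$. This follows from Hoeffding's (1963) inequality for sampling without replacement and a union bound over the $O(1/\eta)$ values of $i$.

*Step 4: stochastic descent follows the schedule.* Let $x_j$ be the task used at step $j$ and $\theta_i$ the $i$-th iterate. Stop the process if it leaves the unit neighborhood of the trajectory. Then
$$\theta_i-\vartheta(i\eta)=\eta\sum_{j<i}\big[X_{x_j}(\theta_j)-X_{x_j}(\vartheta(j\eta))\big]+\Big[\eta\sum_{j<i}X_{x_j}(\vartheta(j\eta))-\int_0^{i\eta}\sum_x\omega_xX_x(\vartheta)\,dt\Big]+M_i,$$
where $M_i$ collects the noise from sampling responses.

The second term tends to zero uniformly in $i$, by (E.1) and summation by parts, because each $t\mapsto X_x(\vartheta(t))$ is Lipschitz. Given the order, $M_i$ is a martingale with $O(1/\eta)$ increments of size $O(\eta)$. So $\max_i\|M_i\|\to0$ in probability by Doob's inequality. The first term has norm at most $C\eta\sum_{j<i}\|\theta_j-\vartheta(j\eta)\|$.

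The discrete Grönwall inequality now gives $\max_i\|\theta_i-\vartheta(i\eta)\|\to0$ in probability. In particular, the probability that the process is stopped tends to zero. There are finitely many schedules, and $\operatorname{dist}$ is locally Lipschitz and unchanged by symmetries. Hence (i) and (ii) hold for all sufficiently small $\eta$. ∎
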